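# A Short Convergence Proof for a Trust Region Algorithm with Vanishing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a trust region algorithm for a continuously differentiable function $f$ on a compact convex set. The function approximations converge in Lipschitz norm, the gradient estimates are consistent, the model Hessians are uniformly bounded, and the steps achieve a Cauchy-type model decrease. We give a short, self-contained proof of the convergence theorem of [S] for this algorithm by examining the iterations at which $f$ increases. The proof also shows that every number between the lower and upper limits of $f(x_n)$ is the value of $f$ at a stationary accumulation point of the iterates.

## 1 Introduction

Consider the problem

$$
\begin{aligned}
\min_x \quad & f(x)\\
\text{s.t.}\quad & x\in\mathcal X\subset\mathbb R^l
\end{aligned}
\tag{P}
$$

where $\mathcal X$ is compact and convex and $f$ is continuously differentiable. When $f$ is an expectation or the output of a differential equation, iteration $n$ of an algorithm may have access only to a surrogate $f_n$, such as a sample average, and to a gradient estimate $\hat\nabla_n f$.

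The manuscript [S] analyzes several algorithms of this kind. Its concluding result, which we take as its main theorem, is Theorem 8.16 on a trust region algorithm. Under the hypotheses summarized in the abstract and stated in full below, it asserts that

$$
\limsup_{n\to\infty} f(x_n)\le \sup_{x\in\mathcal S}f(x), \tag{1}
$$

where $\mathcal S$ is the set of stationary points of (P). Under two further conditions on the iterates, it also asserts that $d(x_n,\mathcal S)\to0$. We prove both assertions without using any result of [S]. The regression and line search results of [S] are not treated here.

The difficulty is that the errors vanish at no prescribed rate, so an accepted step may increase $f$ arbitrarily late in the run. The proof in [S] has four stages.

1. It finds a stationary accumulation point by contradiction. If the optimality measure stayed away from zero, then $f(x_n)$ would eventually be monotone, the successful radii would tend to zero, all radii would tend to zero, and yet the radii would eventually stop decreasing (Lemmas 8.9 and 8.10, Theorem 8.11, Corollary 8.12).
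2. It bounds the late increases of $f$ (Lemma 8.13).
3. It proves eventual descent on every compact set disjoint from $\mathcal S$ (Lemma 8.14).
4. It confines the iterates to sublevel sets by induction (Theorems 6.1 and 6.2, Corollary 6.4).

We ask instead whether $f(x_n)$ converges. If it does not, then it crosses every intermediate level upward infinitely often. One inequality, (5) below, shows that these crossings accumulate at stationary points on that very level. This case uses nothing about the radius update except that the radii are bounded. If $f(x_n)$ does converge, then one stationary accumulation point is enough, and we find it along an explicit subsequence: the iterations that are not rejected, or the record lows of the radius. Thus we never need to prove descent of $f$, convergence of the radii, or invariance of a sublevel set.

The ingredients have predecessors. Tracking the passages of a Lyapunov function through levels is an old technique for nonmonotone methods; see Nurminskii [N] and Nurminski and Shamray [NS]. Our convergent case is the classical argument that the radius stays bounded below away from stationarity, read in the contrapositive; see Conn, Gould and Toint [CGT, Section 6.4] and the recent account of Rieussec and Bastin [RB]. The estimate behind (5) appears in [S]. What we contribute is the arrangement that makes the remaining machinery unnecessary.

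Among related results, Shapiro and Wardi [SW] study gradient descent with progressively finer precision, and Manns [M] treats lower semicontinuous criticality measures with exact function values. Garreis and Ulbrich [GU] allow inexact values and gradients over a convex set. They tie the errors to the radius and to the predicted reduction, which makes the true objective eventually monotone, so their theorem does not cover the present setting. We know of no earlier proof of Theorem 8.16 other than the one in [S].

Section 2 fixes notation. Section 3 contains a lemma on level crossings. Section 4 states the algorithm and proves the theorem.

## 2 Notation and Background

The following assumption is in force throughout.

**A 2.1.** The set $\mathcal X\subset\mathbb R^l$ is nonempty, compact and convex, and $f$ is of class $C^1$ on an open set containing $\mathcal X$.

The stationary set

$$
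\mathcal S:=\{x\in\mathcal X:\ \nabla f(x)^T(y-x)\ge0\ \text{ for all } y\in\mathcal X\}
$$

is closed because $\nabla f$ is continuous. We write $\|\cdot\|$ for the trust region norm, which is arbitrary but fixed, and choose $C$ such that $\|\cdot\|_2\le C\|\cdot\|$.

For a sequence $\{x_n\}\subset\mathcal X$, let $\mathcal A$ be its set of accumulation points, and put

$$
\underline f:=\liminf_{n\to\infty}f(x_n),\qquad \overline f:=\limsup_{n\to\infty}f(x_n).
$$

Then $\mathcal A$ is nonempty and compact, $d(x_n,\mathcal A)\to0$, and $f(\mathcal A)\subset[\underline f,\overline f]$.

The letter $J$ always denotes an infinite set of indices, and a limit *along $J$* is taken as $n\to\infty$ with $n\in J$. By compactness, any $J$ can be thinned so that $x_n$ converges along it. An index $n$ is *uphill* if $f(x_{n+1})>f(x_n)$.

## 3 Level Crossings

In Section 4 we will show that the trust region iterates have the following two properties.

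**P 3.1.** If $x_n\to x$ along a set $J$ of uphill indices, then $x\in\mathcal S$ and $f(x_{n+1})-f(x_n)\to0$ along $J$.

**P 3.2.** If $\{f(x_n)\}$ converges, then $\mathcal A\cap\mathcal S\ne\emptyset$.

The second assertion of the theorem in [S] has two extra hypotheses, labeled A 6.5 and A 6.6 there. Since $\mathcal S$ is closed, they read as follows.

**A 3.1.** There is $\bar\mu\in\mathbb R$ such that

- (i) $\emptyset\ne\{x\in\mathcal A: f(x)\le\bar\mu\}\subset\mathcal S$;
- (ii) for each $\varepsilon>0$, only finitely many uphill indices satisfy $\bar\mu+\varepsilon\le f(x_n)\le\bar\mu+2\varepsilon$.

**Lemma 3.1.** *If $\{x_n\}\subset\mathcal X$ has Properties P 3.1 and P 3.2, then $f(\mathcal A\cap\mathcal S)=[\underline f,\overline f]$. If A 3.1 holds as well, then $d(x_n,\mathcal S)\to0$.*

**Proof.** If $\underline f=\overline f$, the first claim is P 3.2. Otherwise, take any $t\in(\underline f,\overline f)$. The values $f(x_n)$ lie infinitely often on each side of $t$, so

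$$
f(x_n)\le t<f(x_{n+1}) \tag{2}
$$

for all $n$ in some infinite set $J$. Thin $J$ so that $x_n\to x$ along it. By P 3.1, $x\in\mathcal S$ and both outer terms of (2) tend to $f(x)$. Hence $f(x)=t$. The compact set $f(\mathcal A\cap\mathcal S)$ therefore contains $(\underline f,\overline f)$, and so equals $[\underline f,\overline f]$.

Now assume A 3.1. By (i), $\underline f\le\bar\mu$. If $\overline f>\bar\mu$, we can take $t=\bar\mu+2\varepsilon$ above with $\varepsilon>0$ small. Along the resulting uphill indices, $f(x_n)\le t$ and $f(x_n)\to t$, contrary to (ii). Thus $\overline f\le\bar\mu$, and (i) gives $\mathcal A\subset\mathcal S$. ∎

## 4 The Trust Region Algorithm

The algorithm uses approximations $f_n:\mathcal X\to\mathbb R$ and $\hat\nabla_nf:\mathcal X\to\mathbb R^l$, models $m_n$, and an optimality function $\Gamma$. Write

$$
g_n:=\hat\nabla_nf(x_n),\qquad \gamma_n:=\Gamma(x_n,g_n).
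$$

**A 4.1.** The function $f_n-f$ is Lipschitz on $\mathcal X$ with respect to $\|\cdot\|$, with a constant $e_n$ that tends to zero.

**A 4.2.** Whenever $y_n\to y$ in $\mathcal X$, we have $\hat\nabla_nf(y_n)\to\nabla f(y)$.

**A 4.3.** Each $m_n$ is of class $C^2$ near $\mathcal X$, and $\nabla m_n(x_n)=g_n$. There is $\kappa>0$ such that $\|\nabla^2m_n(x)\|_2\le\kappa$ for all $n$ and all $x\in\mathcal X$.

**A 4.4.** The function $\Gamma:\mathcal X\times\mathbb R^l\to[0,\infty)$ is lower semicontinuous, and $\Gamma(x,g)=0$ exactly when $g^T(y-x)\ge0$ for all $y\in\mathcal X$.

Assumption A 4.2 passes to subsequences:

$$
x_n\to x\ \text{ along } J\quad\Longrightarrow\quad g_n\to\nabla f(x)\ \text{ along } J. \tag{3}
$$

To see this, take $y_n=x_n$ for $n\in J$ and $y_n=x$ otherwise.

**Algorithm 4.1.** Fix $0<\eta_1\le\eta_2<1$, $\ 0<\sigma_1\le\sigma_2<1$, $\ 0<\mu_1\le1$, $\ 0<\Delta_0<\Delta_{\max}<\infty$, and $x_0\in\mathcal X$. Iteration $n=0,1,\dots$ proceeds as follows.

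**Step 1:** Choose $m_n$. If $\gamma_n=0$, the iteration is *null*: put $p_n=0$, $x_{n+1}=x_n$ and $\Delta_{n+1}=\Delta_n$, and skip the remaining steps.

**Step 2:** Choose $d_n$ with $x_n+d_n\in\mathcal X$, $\|d_n\|\le\Delta_n$, and

$$
p_n:=m_n(x_n)-m_n(x_n+d_n)\ \ge\ \mu_1\gamma_n\min\{1,\Delta_n,\gamma_n/\kappa\}. \tag{4}
$$

**Step 3:** Let $\rho_n:=[f_n(x_n)-f_n(x_n+d_n)]/p_n$. If $\rho_n\ge\eta_1$, put $x_{n+1}=x_n+d_n$. Otherwise the iteration is *rejected* and $x_{n+1}=x_n$.

**Step 4:** Choose

$$
\Delta_{n+1}\in
\begin{cases}
[\Delta_n,\Delta_{\max}] & \text{if } \rho_n\ge\eta_2,\\
[\sigma_2\Delta_n,\Delta_n] & \text{if } \eta_1\le\rho_n<\eta_2,\\
[\sigma_1\Delta_n,\sigma_2\Delta_n] & \text{if } \rho_n<\eta_1.
\end{cases}
$$

Remarks: This setting includes every run covered by [S, Theorem 8.16].

- Assumptions A 4.1–A 4.3 follow from A 8.1–A 8.4 of [S], with $\kappa=\kappa_{\max}$. We do not need the requirements there that $f_n\to f$ uniformly and $m_n(x_n)=f_n(x_n)$.
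- Assumption A 4.4 is Definition 8.1 of [S]. Assumption A 8.5 of [S] serves only to ensure that Step 2 can be carried out.
- In [S], an iteration is null when $x_n$ is stationary for $m_n$ on the feasible part of the trust region. This is equivalent to $\gamma_n=0$, because every segment from $x_n$ to a point of $\mathcal X$ has an initial piece in that set.
- Algorithm 8.2 of [S] also imposes a growth limit $\Delta_{n+1}\le\sigma_3\Delta_n$, which we do not need.

We measure progress by the predicted decrease per unit radius,

$$
s_n:=p_n/\Delta_n\ge0 .
$$

**Lemma 4.1.** *Suppose that A 4.2 and A 4.4 hold. If $x_n\to x$ and $s_n\to0$ along $J$, then $x\in\mathcal S$.*

**Proof.** The lower bound on $p_n$ in (4) also holds at null iterations. Dividing it by $\Delta_n\le\Delta_{\max}$ gives

$$
s_n\ge\mu_1\gamma_n\min\Big\{\frac1{\Delta_{\max}},\,1,\,\frac{\gamma_n}{\kappa\Delta_{\max}}\Big\}.
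$$

Hence $\gamma_n\to0$ along $J$. By (3) and lower semicontinuity, $\Gamma(x,\nabla f(x))=0$, that is, $x\in\mathcal S$. ∎

**Theorem 4.2.** *Suppose that A 2.1 and A 4.1–A 4.4 hold, and let $\{x_n\}$ be an infinite sequence generated by Algorithm 4.1. Then*

$$
f(\mathcal A\cap\mathcal S)=[\underline f,\overline f],
\qquad\text{and in particular}\qquad
\limsup_{n\to\infty}f(x_n)\le\sup_{x\in\mathcal S}f(x).
$$

*If A 3.1 holds as well, then $d(x_n,\mathcal S)\to0$.*

**Proof.** By Lemma 3.1, it suffices to verify P 3.1 and P 3.2.

If iteration $n$ is not rejected, then $f_n(x_{n+1})-f_n(x_n)\le-\eta_1p_n$ and $\|x_{n+1}-x_n\|\le\Delta_n$. So A 4.1 gives

$$
f(x_{n+1})-f(x_n)\ \le\ (e_n-\eta_1s_n)\,\Delta_n . \tag{5}
$$

*Property P 3.1.* An uphill iteration is not rejected, and it makes the left side of (5) positive. Hence

$$
s_n<e_n/\eta_1\qquad\text{and}\qquad 0<f(x_{n+1})-f(x_n)\le e_n\Delta_{\max}.
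$$

Since $e_n\to0$, Lemma 4.1 gives P 3.1.

*Property P 3.2.* Suppose that $f(x_n)$ converges. By Lemma 4.1 and compactness, we need only a set $J$ along which $s_n\to0$.

**Case (a): $\inf_n\Delta_n>0$.** Each rejection multiplies the radius by at most $\sigma_2<1$, so the set $J$ of iterations that are not rejected is infinite. Along $J$, (5) gives

$$
\eta_1s_n\le e_n+\frac{f(x_n)-f(x_{n+1})}{\Delta_n}\longrightarrow0 .
$$

**Case (b): $\inf_n\Delta_n=0$.** The set $J:=\{n:\Delta_{n+1}<\min_{k\le n}\Delta_k\}$ is infinite, and $\Delta_n\le\Delta_{n+1}/\sigma_1\to0$ along it. Thin $J$ so that $x_n\to x$ along it. For $n\in J$ the radius decreases, so the iteration is not null and $\rho_n<\eta_2$. Therefore

$$
(1-\eta_2)p_n\le(1-\rho_n)p_n=(f_n-m_n)(x_n+d_n)-(f_n-m_n)(x_n).
$$

Apply A 4.1 to $f_n-f$ and the mean value theorem to $f-m_n$, and divide by $\Delta_n$. For some $\xi_n\in[x_n,x_n+d_n]\subset\mathcal X$, this gives

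$$
(1-\eta_2)s_n\le e_n+C\,\|\nabla f(\xi_n)-\nabla m_n(\xi_n)\|_2. \tag{6}
$$

Along $J$ we have $\xi_n\to x$ and $\|\nabla m_n(\xi_n)-g_n\|_2\le\kappa C\Delta_n\to0$. By (3) and the continuity of $\nabla f$, both gradients in (6) tend to $\nabla f(x)$. Hence $s_n\to0$ along $J$. ∎

This completes the proof of [S, Theorem 8.16].

The sharper conclusion of Theorem 4.2 also lets us replace A 3.1, which concerns the iterates, by a condition on (P) alone. The condition is familiar from stochastic approximation [BHS, Proposition 3.27], and it holds if $f$ is convex or $\mathcal S$ is countable. The final step of the proof is the classical one of [CGT, Theorem 6.4.6].

**Corollary 4.3.** *Suppose that A 2.1 and A 4.1–A 4.4 hold and that $f(\mathcal S)$ has empty interior. Then, for every infinite sequence generated by Algorithm 4.1, $f(x_n)$ converges and $d(x_n,\mathcal S)\to0$.*

**Proof.** By Theorem 4.2, $\underline f=\overline f$ and there is a point $x^*\in\mathcal A\cap\mathcal S$. Suppose that $x\in\mathcal A\setminus\mathcal S$. By Lemma 4.1, there are $c,r>0$ such that $s_n\ge c$ for all large $n$ with $\|x_n-x\|\le2r$. We may take $2r<\|x^*-x\|$. Since $e_n\to0$, (5) gives

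$$
f(x_n)-f(x_{n+1})\ge\tfrac12\eta_1c\,\|x_{n+1}-x_n\|
$$

for all large $n$ with $\|x_n-x\|\le2r$; at rejected iterations both sides vanish.

Both $x$ and $x^*$ are accumulation points. So there are arbitrarily large $n$ with $\|x_n-x\|\le r$, and for each of them there is a first $k>n$ with $\|x_k-x\|>2r$. Summing from $n$ to $k-1$ yields $f(x_n)-f(x_k)\ge\frac12\eta_1cr$, which contradicts the convergence of $f(x_n)$. Hence $\mathcal A\subset\mathcal S$. ∎
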